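# A Short Proof of the Grund–Hall Theorem on Kernel Estimators for Sparse Binary Data

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main result of Grund and Hall (*J. Multivariate Anal.* **44** (1993), 321–344), which determines the risk and the optimal smoothing parameter of the Aitchison–Aitken estimator when dimension grows with sample size. One identity expresses the squared bias through first and second differences of the cell probabilities. It covers all the models in their theorems, and its proof also shows that the squared bias increases with the smoothing parameter. This reduces global minimisation of the risk to a single comparison. Two points at which the original statement needs correction are identified.

AMS subject classification: 62G05.

Key words and phrases: binary data, kernel estimator, mean squared error, smoothing, sparseness, Walsh functions.

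## 1. INTRODUCTION

A sample of $n$ binary vectors of length $m$ may leave most of the $2^m$ cells empty. The kernel estimator of Aitchison and Aitken [1] compensates by spreading each observation over nearby cells, to an extent set by a parameter $\theta$. Grund and Hall [8] studied its mean summed squared error,

$$D(\theta)=\sum_i E(\hat p_i-p_i)^2,$$

as $m$ and $n$ increase together. Their main result, stated as Theorems 2.1 and 2.2 and proved in one argument, gives the asymptotic form of $D(\theta)$ and of its minimum. It shows when smoothing improves on cell frequencies by an order of magnitude, by a constant factor, or not at all.

The original proof expands $E\hat p_i$ cell by cell, summing over neighbours of each order. The expansion is squared, and the resulting terms are controlled by binomial moments up to the fourth. Quadratic models need a further calculation. The variance comes from the multinomial law of the neighbour counts. The minimisation is divided into nine cases, and the step from a local to a global minimum rests on a uniqueness assertion whose proof is not given.

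We replace the cellwise expansion by an orthogonal one. There are then no cross terms, no moment beyond the second is needed, and each model is handled by substitution into the same identity. The variance follows directly from the product form of the kernel. The minimisation is done once, over the whole range of $\theta$, and needs no uniqueness argument.

Section 2 states the results and explains the corrections. The proofs are in the Appendix, and rely on no result from the literature. We do not treat the cross-validation results of [8].

The tools have a long history. Ott and Kronmal [10] used Walsh series to estimate binary distributions. A Kronecker product form of the kernel is due to Brown and Rundall [4]. Its diagonalisation is in Lemma 4.1 of [8], where it serves to describe classes of equal risk but is not applied to the main theorem; see also Campello [5]. The kernel is the noise operator of Boolean analysis, and the formulae we use for that operator and for discrete derivatives are standard (O'Donnell [9, Chap. 2]). Bounding higher-order terms of an orthogonal expansion by differences goes back to Efron and Stein [6]; for iterated differences see Bobkov *et al.* [2] and Bousquet and Houdré [3]. Grund [7] treats fixed dimension. The variance formula (A.4) and the equation $xe^x=\lambda$ below both occur in [8], which contains the only earlier proof of the theorem known to us.

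## 2. PROPERTIES OF MEAN SQUARED ERROR

### 2.1. *Summary*

Subsections 2.2 and 2.3 recall the models and the estimator. Subsection 2.4 states the main result as Theorems 2.1 and 2.2, numbered as in [8]. The isotropic analogues, Theorems 2.3 and 2.4 of [8], are combined in our Theorem 2.3.

### 2.2. *Models for Cell Probabilities*

Cells are indexed by $i=(i_1,\dots,i_m)\in\{0,1\}^m$. Write $|v|=\sum|v_j|$ for a vector $v$, and $\langle h\rangle=2^{-m}\sum_i h_i$ for a function $h$ on the cells. The cell probabilities are

$$p_i=Cg_i,\qquad C=2^{-m}\langle g\rangle^{-1}.$$

In the anisotropic model,

$$g_i=f(u_i),\qquad u_i=\delta(|i|-\tfrac12m). \tag{2.1}$$

In the isotropic model,

$$g_i=\int f(\delta\omega^{\mathrm T}i)\,\sigma(d\omega), \tag{2.2}$$

where $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb R^m$.

The function $f\ge0$ is fixed, with $f(0)>0$. The parameters $m$ and $\delta$ depend on $n$, with $0<\delta\le1$ and $m\to\infty$ as $n\to\infty$. Put $s=m\delta^2$. We consider two conditions.

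**(I)** $f''$ exists and is bounded on $\mathbb R$, and $s\to0$.

**(II)** $f(x)=a_0+a_1x+a_2x^2$. (Thus $a_0>0$ and $a_2\ge0$; $s$ is unrestricted.)

### 2.3. *Definition of Estimator*

For independent observations $X_1,\dots,X_n$ from $p$, and $0\le\theta\le\frac12$, let

$$\hat p_i=n^{-1}\sum_{t=1}^nA(i,X_t),\qquad A(i,i')=\theta^{|i-i'|}(1-\theta)^{m-|i-i'|}.$$

The symmetric stochastic matrix $A$ describes flipping each coordinate independently with probability $\theta$. We have $E\hat p=Ap$ and $D=B+V$, where

$$B(\theta)=\sum_i(Ap-p)_i^2,\qquad V(\theta)=\sum_i\operatorname{var}(\hat p_i).$$

### 2.4. *The Risk and Its Minimum*

**THEOREM 2.1.** *Assume model* (2.1) *and either* (I) *or* (II). *Define*

$$\beta=sf'(0)^2\ \text{ under (I)},\qquad \beta=s\{a_1^2+2s(1-\theta)^2a_2^2\}\ \text{ under (II)}.$$

*For every positive sequence $\varepsilon=o(m^{-1/3})$,*

$$D(\theta)=\{1+o(1)\}\{C^22^m\beta\theta^2+n^{-1}e^{-2m\theta}\} \tag{2.3}$$

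*uniformly in $0\le\theta\le\varepsilon$, except that under* (I) *with $f'(0)=0$ a term $O(2^{-m}s^2\theta^2)$ is to be added on the right.*

**THEOREM 2.2.** *Assume model* (2.1) *and one of the three conditions in the definition*

$$r=\begin{cases}
sf'(0)^2/f(0)^2&\text{under (I), with } f'(0)\ne0,\\
l(a_1^2+2a_2^2l)/(a_0+\frac14a_2l)^2&\text{under (II), with } a_2\ne0,\ s\to l\in(0,\infty),\\
32&\text{under (II), with } a_2\ne0,\ s\to\infty.
\end{cases}$$

*Suppose that $\lambda=2^{m+1}m^2/(nr)$ tends to $0$, to $\lambda_0\in(0,\infty)$, or to $\infty$. In the last case suppose also that*

$$m^{-2/3}\log\{2^m/(n\delta^2)\}\to0. \tag{2.4}$$

*Let $x_0e^{x_0}=\lambda_0$, and let $2m\theta_0$ equal $0$, $x_0$ and $\log\lambda-\log\log\lambda$ in the three respective cases. Then*

$$\inf_{0\le\theta\le1/2}D(\theta)\sim D(\theta_0)\sim
\begin{cases}
n^{-1}&\text{if }\lambda\to0,\\
n^{-1}(1+\frac12x_0)e^{-x_0}&\text{if }\lambda\to\lambda_0,\\
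n^{-1}(2\lambda)^{-1}(\log\lambda)^2&\text{if }\lambda\to\infty.
\end{cases} \tag{2.5}$$

The next remarks compare these statements with the originals.

*Remark* 2.1. In the notation of [8], $r=\rho m\delta^2$ when $s\to0$, and $r=\rho$ otherwise. A quadratic $f$ with $s\to0$ falls under (I). The requirement $f'(0)\ne0$ in Theorem 2.2 is implicit in [8], since $\lambda$ is undefined without it. The exponent in (2.3) is negative, in agreement with (2.14) of [8].

*Remark* 2.2. The additional term for $f'(0)=0$ is absent from [8], but the statement is false without it. Take $f(x)=1+x^2$, $m=\lfloor\log_3n\rfloor$ and $\delta=\theta=m^{-1}$, so that both (I) and (II) hold. The formula under (II) gives $D(\theta)\sim2^{1-m}m^{-4}$. The formula under (I), without the additional term, would give $D(\theta)=O(3^{-m})$.

*Remark* 2.3. The constant $32$ appears as $16$ in [8], where a factor $2$ is lost between (A.2) and (A.6). Note that $32$ is the limit of the middle expression for $r$ as $l\to\infty$. When $\lambda\to\infty$, the value $16$ would make the right-hand side of (2.5) asymptotically half the true minimum. This occurs, for instance, with $f(x)=1+x^2$, $\delta=1$ and $m=\lfloor\log_2n\rfloor$.

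*Remark* 2.4. Remark 2.3 of [8] appeals to convexity to identify the global minimum. Some care is needed there, because $D$ need not be convex in $\theta$. For $f(x)=1+x^2$, formulae (A.1) and (A.3) below make $B$ a positive multiple of $\theta^2(1-\theta)^2$, which is strictly concave near $\frac12$. For given $m\ge2$ and $\delta$, so is $D$ when $n$ is large. We use only monotonicity of $B$.

The same proof gives the isotropic results.

**THEOREM 2.3.** *Assume model* (2.2) *and* (II). *Then* (2.3) *holds, with the same uniformity, for $\beta=a_2^2\delta^4/m$. If $a_2\ne0$, Theorem* 2.2 *holds for this model with $r=\beta/(a_0+\frac12a_2\delta^2)^2$, and with $\delta^4$ in place of $\delta^2$ in* (2.4).

*Remark* 2.5. The factor $\theta^2$ in the bias term is missing from (2.15) of [8], although it is present in the proof given there.

## APPENDIX

### *Proof of Theorems* 2.1 *and* 2.2

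#### *Part* (i): *Bias Contribution*

Let $\Delta_jg$ be the value of $g$ at $i_j=1$ minus its value at $i_j=0$, as a function of the other coordinates. Put

$$S_1=\sum_j\langle\Delta_jg\rangle^2,\qquad S_2=\sum_{j<k}\langle(\Delta_j\Delta_kg)^2\rangle.$$

**LEMMA.** *For any distribution $p=Cg$, the function $B$ is nondecreasing on $[0,\frac12]$, and*

$$B(\theta)=C^22^m\theta^2(S_1+\kappa S_2) \tag{A.1}$$

*for some $\kappa=\kappa(g,\theta)\in[0,1]$. If $g$ is a polynomial of degree at most two in $i_1,\dots,i_m$, we may take $\kappa=(1-\theta)^2$.*

*Proof.* The $2^m$ Walsh functions $\chi_J(i)=\prod_{j\in J}(2i_j-1)$, for $J\subseteq\{1,\dots,m\}$, are orthonormal under $\langle\cdot\rangle$. So we may write $g=\sum_Jc_J\chi_J$. Independence of the flips gives $A\chi_J=(1-2\theta)^{|J|}\chi_J$, whence

$$B(\theta)=C^22^m\sum_J\{1-(1-2\theta)^{|J|}\}^2c_J^2. \tag{A.2}$$

Every term is nondecreasing on $[0,\frac12]$.

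Next, $\Delta_j\chi_J$ equals $2\chi_{J\setminus\{j\}}$ if $j\in J$, and vanishes otherwise. Therefore

$$S_1=4\sum_{|J|=1}c_J^2,\qquad S_2=16\sum_J\binom{|J|}2c_J^2 .$$

In the sum in (A.2), the empty set contributes nothing and the singletons contribute $\theta^2S_1$. The remaining sets contribute at most $\theta^2S_2$, because for $d\ge2$,

$$\{1-(1-2\theta)^d\}^2\le4d^2\theta^2\le16\binom d2\theta^2 .$$

If $g$ has degree at most two, then only $d=2$ occurs, and the left-hand side is $16\theta^2(1-\theta)^2$. ∎

We apply the lemma to model (2.1). Let $Y$ be the sum of $m-1$ variables uniform on $\{-\frac12\delta,\frac12\delta\}$ and one variable uniform on $[-\frac12\delta,\frac12\delta]$, all independent. Then $EY=0$ and $EY^2\le s/4$. Writing $\Delta_jg$ as an integral of $f'$ gives

$$\langle\Delta_jg\rangle=\delta Ef'(Y),\qquad\text{so that}\qquad S_1=s\{Ef'(Y)\}^2.$$

By the mean value theorem, applied twice, each value of $\Delta_j\Delta_kg$ is $\delta^2$ times a value of $f''$. Note also that $\langle u\rangle=0$ and $\langle u^2\rangle=s/4$.

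Under (I), boundedness of $f''$ now gives

$$Ef'(Y)=f'(0)+O(s^{1/2}),\qquad S_2=O(s^2),\qquad\langle g\rangle=f(0)+O(s).$$

Hence $S_1+\kappa S_2$ equals $\{1+o(1)\}\beta$ if $f'(0)\ne0$, and is $O(s^2)$ if $f'(0)=0$.

Under (II), we have $Ef'(Y)=a_1$, $f''=2a_2$ and $\langle g\rangle=a_0+\frac14a_2s$. Hence

$$S_1+\kappa S_2=sa_1^2+2s^2(1-m^{-1})(1-\theta)^2a_2^2=\{1+o(1)\}\beta. \tag{A.3}$$

These estimates are uniform in $0\le\theta\le\frac12$. Inserted in (A.1), they give the bias terms of Theorem 2.1.

#### *Part* (ii): *Variance Contribution*

Each $\hat p_i$ is a mean of $n$ independent copies of $A(i,X_1)$. By the product form of the kernel, $\sum_iA(i,X_1)^2=\{\theta^2+(1-\theta)^2\}^m$ whatever the value of $X_1$. Thus

$$nV(\theta)=(1-2\theta+2\theta^2)^m-\sum_i(Ap)_i^2. \tag{A.4}$$

Since $1-2\theta+2\theta^2=e^{-2\theta}+O(\theta^3)$, the first term is $\exp\{-2m\theta+O(m\theta^3)\}$.

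The last sum is at most $\max p_i$, because the entries of $Ap$ are averages of those of $p$ and add to one. Moreover $\max p_i=O(m^22^{-m})$, since $f(x)=O(1+x^2)$, $|u_i|\le m$, and $\langle g\rangle$ is bounded away from zero for large $n$. On $[0,\varepsilon]$ this is negligible beside $e^{-2m\theta}\ge e^{-2m\varepsilon}=e^{-o(m)}$.

Therefore $V(\theta)\sim n^{-1}e^{-2m\theta}$ uniformly on $[0,\varepsilon]$, and Theorem 2.1 is proved.

#### *Part* (iii): *Minimum Mean Squared Error*

We have $C^22^m=2^{-m}\langle g\rangle^{-2}$. The values of $\langle g\rangle$ in Part (i) show that $\beta\langle g\rangle^{-2}\sim r$ under each condition of Theorem 2.2, uniformly on $[0,\varepsilon]$. So with $x=2m\theta$, Parts (i) and (ii) read

$$nB(\theta)=\{1+o(1)\}\frac{x^2}{2\lambda},\qquad nD(\theta)\sim\phi(x):=\frac{x^2}{2\lambda}+e^{-x}, \tag{A.5}$$

uniformly on $[0,\varepsilon]$, for any $\varepsilon=o(m^{-1/3})$.

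The derivative $\phi'(x)=x/\lambda-e^{-x}$ is increasing. Hence $\phi$ is least at the solution $w$ of $we^w=\lambda$, and

$$\phi(w)=(1+\tfrac12w)e^{-w}=\frac{w^2+2w}{2\lambda}. \tag{A.6}$$

Choose $\varepsilon=(w+1)/(2m)$. To see that this is admissible, note that $w\le\max(1,\log\lambda)$. Also $1/r=O(\delta^{-2})$, so $\log\lambda\le\log\{2^m/(n\delta^2)\}+O(\log m)$. Either $\lambda$ is bounded or (2.4) holds, and in both cases $w=o(m^{2/3})$, as required.

By (A.5), the minimum of $nD$ over $[0,\varepsilon]$ is asymptotic to $\phi(w)$. For $\varepsilon\le\theta\le\frac12$, monotonicity of $B$ gives

$$nD(\theta)\ge nB(\varepsilon)\sim\frac{(w+1)^2}{2\lambda}>\phi(w).$$

Consequently

$$\inf_{0\le\theta\le1/2}nD(\theta)\sim\phi(w).$$

It remains to read off the limits from (A.6). Put $y=2m\theta_0$.

- If $\lambda\to0$, then $w\to0=y$ and $\phi(w)\to1=\phi(y)$.
- If $\lambda\to\lambda_0$, then $w\to x_0=y$, and both $\phi(w)$ and $\phi(y)$ tend to $(1+\frac12x_0)e^{-x_0}$.
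- If $\lambda\to\infty$, then $w+\log w=\log\lambda$ gives $w\sim\log\lambda$ and $y-w\to0$. As $e^{-y}=\lambda^{-1}\log\lambda$, both $\phi(w)$ and $\phi(y)$ are asymptotic to $(2\lambda)^{-1}(\log\lambda)^2$.

In each case $0\le y\le w+1$ for large $n$, so (A.5) gives $nD(\theta_0)\sim\phi(y)$. This proves (2.5). ∎

### *Proof of Theorem* 2.3

By symmetry, $\sigma$ has mean zero and covariance matrix $m^{-1}I$. Hence $g_i=a_0+a_2\delta^2|i|/m$, which is linear in $i$. It follows that

$$S_1=a_2^2\delta^4/m=\beta,\qquad S_2=0,\qquad\langle g\rangle=a_0+\tfrac12a_2\delta^2,$$

and the lemma gives $B(\theta)=C^22^m\beta\theta^2$ exactly. Part (ii) applies because $\max p_i=O(2^{-m})$. When $a_2\ne0$, Part (iii) applies with $1/r=O(m\delta^{-4})$, which accounts for the change in (2.4). ∎
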